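# Why Do Polynomial Certificates Suffice to Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins proved that a representation class is polynomial-query learnable from membership and proper equivalence queries exactly when it has polynomial certificates. We give a shorter proof of the general form of this theorem, in which concepts are arbitrary sets of strings and the learner is told neither the size of the target nor the length of the counterexamples. Our learner estimates neither quantity. It follows a fixed schedule of independent stages, and progress has to be proved for only one of them. The same argument covers Boolean classes and gives a short proof that honest classes with polynomial certificates are learnable in polynomial time with a $\Sigma_4^p$ oracle.

## 1 Introduction

In Angluin's model of exact learning [1], a learner identifies an unknown concept by asking membership and equivalence queries. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [10] determined when queries of polynomial total length suffice. Their condition, *polynomial certificates*, asks that every concept either be matched by a small hypothesis or be separated from all small concepts by a few examples.

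Short proofs are known when the candidates form a finite set given in advance. One is the Boolean proof in [10], which uses the halving algorithm [1, 3, 12]. Hegedüs [9], building on Moshkov [13], found a similar characterization independently. Hayashi et al. [8] and Balcázar, Castro and Guijarro [2] treated other kinds of queries, and Chase and Freitag [6] replaced the number of candidates by the Littlestone dimension. These results concern Boolean classes, or count the queries needed for a fixed class.

The general theorem [10, Corollary 2] demands more. The target has unknown size and counterexamples may grow without limit. Still, the learner must stay within a polynomial bound at every moment, and it must halt. The simplest proof of this statement that we know is the original one. Its learner maintains a sample, the least size consistent with the sample, and the length of the longest counterexample. Its analysis separates short counterexamples from long ones, and certificates that agree with the target from those that do not. It then counts the iterations that fail to halve the candidates, and shows that the size estimate eventually becomes correct.

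Our main result is a proof without these steps. Stage $k$ of our learner uses $k$ as both the size bound and the length bound, performs a fixed number of halving rounds, and then forgets everything. The schedule bounds the cost of a stage whatever the answers are. Nothing need be proved, therefore, about the progress of a stage whose bound is too small. It is enough to observe that a stage whose bound is large enough cannot run to its end.

The ingredients are not new. The halving round and the simulation used for the converse come from [10], as does the idea of spending an extra equivalence query to force termination. For that query we use Gold's enumeration [7]. Restarting with larger guesses is standard: see the Boolean case of [10], or [4]. Learning with a length bound supplied in advance was studied by Watanabe [15], and is the subject of a note by Castro [5] that we have not been able to consult. Our contribution is the arrangement that makes the general case about as short as the Boolean one. We do not claim to shorten the halving round itself, and our polynomial bound can be larger than that of [10].

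Section 2 fixes the model and Section 3 proves the characterization. Section 3 also corrects a slip in the printed definition of certificates. Section 4 specializes the proof to Boolean classes, and Section 5 treats the polynomial hierarchy.

## 2 Definitions

We use the model of [10]. A *representation class* $\mathcal R=\langle\Sigma,\Delta,R,\mu\rangle$ consists of nonempty finite alphabets $\Sigma$ and $\Delta$, a set $R\subseteq\Delta^*$ of *representations*, and a map $\mu$ taking each $r\in R$ to a *concept*, that is, a subset of $\Sigma^*$. The questions "$r\in R$?" and "$x\in\mu(r)$?" are assumed decidable.

We identify a concept with its characteristic function and write $r(x)$ for $\mu(r)(x)$. Let $R_m=\{r\in R:|r|\le m\}$ and $\mathcal C_m=\mu(R_m)$. The strings of length at most $n$ form the set $\Sigma^{\le n}$, and $\|Q\|$ denotes the total length of the strings in a set $Q$.

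A learner is a deterministic algorithm that asks about an unknown *target* $c\in\mu(R)$. The query $\mathrm{MQ}(x)$ returns $c(x)$. The query $\mathrm{EQ}(h)$, for $h\in R$, returns "Yes" if $\mu(h)=c$, and otherwise returns some *counterexample* $x$ with $c(x)=1-h(x)$. Thus every answer other than "Yes" *labels* a string with its value under $c$.

The *cost* of a run at a given moment is the total length of its queries and counterexamples so far. The class is *polynomial-query learnable* if there are a learner and a polynomial $P$ such that, for all $m\ge1$, all targets in $\mathcal C_m$ and all choices of counterexamples:

1. the learner halts and outputs a representation of the target;
2. at every moment the cost is at most $P(m,n)$, where $n$ is the length of the longest counterexample so far (0 if there is none).

We take all bounding polynomials to have nonnegative integer coefficients, so they are nondecreasing.

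## 3 Learning General Concept Classes

**Polynomial certificates:** The class $\mathcal R$ *has polynomial certificates* if there are polynomials $p$ and $q$ such that, for all $m,n\ge1$ and all $f\subseteq\Sigma^*$, at least one of the following exists:

- (a) a representation $h\in R$ that agrees with $f$ on $\Sigma^{\le n}$, with $|h|\le p(m,n)$;
- (b) a set $Q\subseteq\Sigma^*$ on which no concept in $\mathcal C_m$ agrees with $f$, with $\|Q\|\le q(m,n)$.

Disregarding the length bounds, call such an $h$ or such a finite $Q$ an *$(m,n)$-test for $f$*. Its *length* is $|h|$ or $\|Q\|$. The definition then says that, for some polynomial $b$, every $f$ has an $(m,n)$-test of length at most $b(m,n)$. To *run* a test is to ask $\mathrm{EQ}(h)$, or to ask $\mathrm{MQ}(x)$ for each $x\in Q$.

For a finite set $V\subseteq R$, let $MAJ(V)$ consist of the strings accepted by at least half of the members of $V$. Put $d=|\Delta|+1$, so that $|R_k|\le d^k<2^{dk}$ for $k\ge1$. List $\Delta^*$ as $w_1,w_2,\dots$, by length and then lexicographically, so that $|w_k|\le k$.

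> Algorithm **Halve on a Fixed Schedule**
>
> For $k=1,2,3,\dots$, perform *stage $k$*:
>
> 1. If $w_k\in R$, ask $\mathrm{EQ}(w_k)$.
> 2. Set $V\leftarrow R_k$.
> 3. Repeat $dk$ times: run a shortest $(k,k)$-test for $MAJ(V)$, and delete from $V$ every member that contradicts a label received.
>
> As soon as a hypothesis is answered "Yes", output it and halt.

Figure 1: The learner

**Theorem 1** *Every representation class with polynomial certificates is polynomial-query learnable.*

**Proof:** We use the learner in Figure 1. It can find a shortest test by exhaustive search: a test exists, there are finitely many candidates of each length, and each is checked by finitely many evaluations. So every stage is finite. The target $c$ equals $\mu(w_j)$ for some $j$, and hence the learner halts, correctly, by stage $j$.

Let $c\in\mathcal C_m$. Consider any moment of the run, let $n$ be the length of the longest counterexample so far, and put $K=\max(m,n)$. We claim that stage $K$ has not been completed.

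Suppose it has. Then each test of that stage labeled a string $x$ with $c(x)\ne MAJ(V)(x)$. For a hypothesis, this is because the counterexample lay in $\Sigma^{\le K}$. For a set, it is because $c\in\mathcal C_K$. Each of the $dK$ rounds therefore deleted at least half of $V$, leaving $V$ empty. But $R_K$ contains a representation of $c$, which is never deleted. This proves the claim.

So at most $K$ stages have begun. In each, step 1 costs at most $2K$ and every test costs at most $b(K,K)+K$. The cost so far is thus at most
$$K\,(dK+1)\,\bigl(b(K,K)+2K\bigr),$$
which is bounded by a polynomial in $m$ and $n$. ∎

We turn to the converse.

**Theorem 2** *Every polynomial-query learnable representation class has polynomial certificates.*

**Proof:** Let $\mathcal A$ be a learner with bound $P$. Fix $m,n\ge1$ and $f\subseteq\Sigma^*$, and put $B=P(m,n)+m$. We find an $(m,n)$-test for $f$ of length at most $B+2n$. We may assume that every $h\in R_B$ differs from $f$ somewhere in $\Sigma^{\le n}$, since otherwise $h$ is such a test.

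Run $\mathcal A$, answering $\mathrm{MQ}(x)$ with $f(x)$ and $\mathrm{EQ}(h)$ with a string of $\Sigma^{\le n}$ on which $h$ and $f$ differ. Cut the run off, without answering, if a query is illegal or takes the cost above $B$. Let $Q$ be the set of strings labeled. Whether or not the run ends, $\|Q\|\le B+n$.

Suppose $g\in\mathcal C_m$ agrees with $f$ on $Q$. Then all the answers are correct for the target $g$, and no counterexample is longer than $n$. So the run is not cut off, and $\mathcal A$ halts with a representation of $g$. Since the run has only one output, there is at most one such $g$. If there is one, add to $Q$ a string of $\Sigma^{\le n}$ on which $g$ and $f$ differ, which exists because $m\le B$. Now $Q$ is the required test. ∎

**Corollary 1** *For every representation class, polynomial-query learnability is equivalent to having polynomial certificates.*

### 3.1 A Remark on the Definition

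The definition printed in [10, Section 4] requires $Q\subseteq\Sigma^{\le n}$ in (b). That is a stronger hypothesis, so Theorem 1 applies to it as well. The proof of the converse in [10], however, produces a subset of $\Sigma^*$, as ours does, because a membership query may be longer than every counterexample. The following example shows that the converse is false under the printed restriction.

Let $\Sigma=\{0,1,a\}$, and let $R$ be the set of nonempty binary strings. For $u=u_1\cdots u_\ell$ put
$$\mu(u)=\{u,\,a^\ell\}\cup\{a^{\ell+i}:u_i=1\}.$$
Ask membership queries on $a,a^2,a^3,\dots$. The first positive answer reveals $\ell$, and the next $\ell$ answers spell $u$. The class is thus learnable at cost $O(\ell^2)$.

Now take $m=n=\ell$ and $f=\{a^\ell\}$. No $\mu(u)$ agrees with $f$ on $\Sigma^{\le\ell}$, because it contains $u$ when $|u|\le\ell$ and omits $a^\ell$ when $|u|>\ell$. When $|u|=\ell$, the only string of $\Sigma^{\le\ell}$ on which $\mu(u)$ and $f$ differ is $u$. A certificate inside $\Sigma^{\le\ell}$ must therefore contain all $2^\ell$ such strings.

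## 4 Learning Boolean Concept Classes

A class is *Boolean* if each of its concepts is a subset of some $\{0,1\}^n$. Let $\mathcal C_{m,n}$ consist of the concepts of $\mathcal C_m$ contained in $\{0,1\}^n$. Under the conventions of [10], the learner is given $n$, asks only about elements and subsets of $\{0,1\}^n$, and must have total cost polynomial in $m$ and $n$.

Here polynomial certificates mean the following, for some polynomials $p$ and $q$. Every $f\subseteq\{0,1\}^n$ outside $\mathcal C_{p(m,n),n}$ has a set $Q\subseteq\{0,1\}^n$, with $|Q|\le q(m,n)$, on which no concept in $\mathcal C_{m,n}$ agrees with $f$.

**Corollary 2** *The equivalence of Corollary 1 also holds for Boolean classes under these conventions.*

**Proof:** Let $R^{(n)}$ consist of the representations that accept a string of length $n$, together with one fixed shortest representation of the empty concept, if there is one. This set is decidable uniformly in $n$, and it contains a shortest representation of every representable subset of $\{0,1\}^n$. Take an $(m,n)$-test for $f$ to be a representation of $f$ in $R^{(n)}$, or a set $Q\subseteq\{0,1\}^n$ on which no concept in $\mathcal C_{m,n}$ agrees with $f$. Since $\|Q\|=n|Q|$, polynomial certificates again amount to a polynomial bound $b$ on the length of a shortest test.

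Run Figure 1 over the domain $\{0,1\}^n$, with $R^{(n)}$ for $R$ and with $(k,n)$-tests. If the target is in $\mathcal C_{m,n}$, every test of stage $m$ yields "Yes" or a disagreement with the majority. So stage $m$ is never completed, and the cost is at most $m(dm+1)(b(m,n)+m+n)$.

Conversely, define $B$ as in Theorem 2. Either $f\in\mathcal C_{B,n}$, or every legal hypothesis of length at most $B$ differs from $f$ somewhere in $\{0,1\}^n$. In the second case the proof of Theorem 2 applies, with $\{0,1\}^n$ for $\Sigma^{\le n}$ and $\mathcal C_{m,n}$ for $\mathcal C_m$. ∎

## 5 Learning Honest Classes with an Oracle

A class is *honest* if "$r\in R$?" and "$x\in\mu(r)$?" are decidable in polynomial time. *Polynomial-time* learning is defined as in Section 2, with running time in place of cost.

Like [10], we use Stockmeyer's theorem [14]: for every $N\in\#\mathrm P$ there is a function $\tilde N$, computable in deterministic polynomial time with a $\Sigma_2^p$ oracle, such that $N/2\le\tilde N\le2N$. Because $\tilde N$ is a fixed function, it determines a single approximate majority concept, and that concept has a test like any other. This replaces the several families of pseudo-majorities in the proof of [10, Theorem 5].

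**Theorem 3** *An honest class is polynomial-query learnable exactly when it is learnable in polynomial time with a $\Sigma_4^p$ oracle.*

**Proof:** A time bound limits the number and length of the queries, and hence the cost. For the other direction, take $b$ from Theorem 2. We implement Figure 1, storing $V$ as $1^k$ together with the labels received in the current stage.

By honesty, $N_i(V,x)=|\{r\in V:r(x)=i\}|$ is in $\#\mathrm P$ for $i=0,1$. Replace $MAJ(V)$ by
$$f_V=\{x:\tilde N_1(V,x)\ge\tilde N_0(V,x)\}.$$
If $f_V(x)=i$, then $N_{1-i}\le2\tilde N_{1-i}\le2\tilde N_i\le4N_i$. A string on which the target differs from $f_V$ therefore deletes at least a fifth of $V$. Since $(4/5)^4<1/2$, the proof of Theorem 1 holds with $4dk$ rounds per stage. It also holds with any tests of length at most $b(k,k)$ in place of shortest ones.

The predicate $x\in f_V$ is in $\Delta_3^p$. The statement "$T$ is a $(k,k)$-test for $f_V$" places one universal quantifier, over $x\in\Sigma^{\le k}$ or over $r\in R_k$, before a $\Delta_3^p$ predicate. It is therefore in $\Pi_3^p$, and prefix search with a $\Sigma_4^p$ oracle finds a test of length at most $b(k,k)$. At every moment the number of rounds so far and the size of the stored data are polynomial in $K$, and hence so is the running time. ∎

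**Corollary 3** *If $\mathrm P=\mathrm{NP}$, then every honest polynomial-query learnable class is polynomial-time learnable.*

Köbler and Lindner [11] have lowered the oracle to $\Sigma_2^p$ by hashing. We do not reprove that improvement.

## 6 Conclusions

The general characterization follows from the ordinary halving argument, applied to the single stage $\max(m,n)$. The learner of Figure 1 does not refer to the certificate polynomials. Given the two decision procedures for a class, this one algorithm therefore learns the class with polynomial query complexity whenever any algorithm does. The price is that $b$ is evaluated at $(K,K)$, so separate estimates of $m$ and $n$ may still be preferable when the degree of the bound matters.
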